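# Overparameterization Removes Saturation in Nyström Hyper-Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-kernel ridge regression (HKRR) learns a multi-index model by composing a kernel expansion with a linear map into a latent space. Existing bounds favor a latent dimension $d$ equal to the number $d_*$ of indices, yet larger values have been seen to work better. We ask whether a superfluous latent dimension can improve the learning rate. We show that it can when the expansion uses Nyström centers. In high dimension, the extra rows of the linear map can lift the centers off the data, and a lifted rough kernel approximates to arbitrarily high order.

With $m$ samples in dimension $D$, any Matérn kernel and a link of smoothness $s$, a mildly overparameterized estimator has excess risk $O(D^{-2\sigma/d_*}+D\log m/m)$ for every $\sigma<s$. At the true dimension the estimator can saturate. For the Laplace kernel, we give single-index models on which every tuning with $d=1$ has excess risk $\Omega(m^{-4/5})$, while $d=2$ attains $m^{-1+a}\log m$ with $a>0$ arbitrarily small. On these models hold-out validation selects $\hat d>d_*$, as Huang et al. conjectured.

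## 1 Introduction

Models often predict better when they have more parameters than the task appears to need. One explanation is **optimization**: additional parameters may make good solutions easier to reach. Another is **approximation**: they may create solutions that did not exist before. The second explanation is easy to dismiss when the smaller model already has the structure of the target. Multi-index models (MIMs) are a convenient place to test it, since their structure is a linear map of rank $d_*$ followed by a smooth link.

Huang, Labarrière, De Vito, Poggio and Rosasco [7] learn such models by HKRR, which minimizes a ridge objective over a matrix $B\in\mathbb R^{d\times D}$ and a kernel expansion in the variable $Bx$. They prove excess risk bounds at $d=d_*$ and show that Nyström subsampling preserves them. They also report better test accuracy at $d>d_*$, and conjecture that validation overestimates $d_*$ [7, Section 4.3]. The theory of the exact objective does not suggest this. When the irrelevant coordinates are independent of the index, its population minimizers discard them [2].

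Our starting point is a feature of the Nyström estimator of [7]. Its centers are fixed training inputs $x_j$, but the kernel sees them only through $Bx_j$. In high dimension, a row of $B$ can be large on a few chosen inputs and almost zero on a typical one. Such a row carries no information about the target. It nevertheless moves the centers away from the data, and with them the singularity that limits the approximation order of the kernel.

Our main result shows that this effect removes saturation. For every Matérn kernel, overparameterized Nyström HKRR benefits from arbitrarily high smoothness of the link. One or two extra dimensions suffice for links that vanish near the boundary. About $d_*$ extra dimensions suffice for general links on convex domains.

Our second contribution shows that the extra dimensions are needed. For a single index, we prove a lower bound at $d=d_*$ that holds simultaneously for all matrices, ridge parameters and numbers of centers. The two bounds differ by a power of the sample size. They imply the conjectured behavior of validation for the Nyström estimator with half-integer Matérn kernels, on an explicit family of models.

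Section 2 fixes notation and Section 3 describes the mechanism. Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

**Excess risk and multi-index models.** Let $(x_i,y_i)_{i=1}^m$ be i.i.d. with law $\rho$, where $x\in\mathbb R^D$, $\|x\|\le1$ and $|y|\le1$. Write $\mathcal R$ and $\widehat{\mathcal R}$ for the expected and empirical square risks, and $f_*(x)=\mathbb E[y|x]$. The excess risk is
$$\mathcal E(f)=\mathcal R(f)-\mathcal R(f_*)=\mathbb E(f(x)-f_*(x))^2 .$$
In a MIM, $f_*(x)=g_*(B_*x)$ with $B_*\in\mathbb R^{d_*\times D}$. We denote truncation to $[-1,1]$ by $T$. It increases neither $\mathcal E$ nor $\widehat{\mathcal R}$.

**Matérn kernels.** For $\nu>0$, the mother kernel is $\phi(p-p')$, where
$$\phi(p)=\frac1{\Gamma(\nu)}\int_0^\infty r^{\nu-1}e^{-r}e^{-|p|^2/4r}\,dr. \tag{1}$$
The formula is the same in every dimension. On $\mathbb R^d$, the Fourier transform of $\phi$ is proportional to $(1+|\xi|^2)^{-\nu-d/2}$, so its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. The case $\nu=1/2$ is the Laplace kernel $e^{-|p|}$. We set
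$$\mu=\nu+d_*/2 .$$

**Nyström HKRR.** Let $\mathcal B_d$ be the set of $d\times D$ matrices of operator norm at most one. Since the sample is i.i.d., we may take the $\tilde m$ uniformly sampled centers to be $x_1,\dots,x_{\tilde m}$. For $B\in\mathcal B_d$, put
$$\mathcal S_B=\operatorname{span}\{\phi(\cdot-Bx_j):j\le\tilde m\},\qquad \hat H(B)=\min_{G\in\mathcal S_B}\ \widehat{\mathcal R}(G\circ B)+\lambda\|G\|_{\mathcal H}^2. \tag{2}$$
Let $\hat f^B=G\circ B$ for the minimizing $G$. The estimator is $\hat f_{d,\tilde m,\lambda}=T\hat f^{\hat B}$, where $\hat B$ is any matrix in $\mathcal B_d$ with $\hat H(\hat B)\le\inf\hat H+1/m$. This is the estimator of [7], truncated as in their validation procedure. The case $\tilde m=m$ is exact HKRR.

**Remark 1 (Saturation).** Kernel ridge regression (KRR) stops benefiting from smoothness at twice the order of its kernel. For a Sobolev kernel of order $\mu$ in $d_*$ variables and a regular design, its rate is at best $m^{-4\mu/(4\mu+d_*)}$ [10]. For the Laplace kernel on the line this is $m^{-4/5}$.

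## 3 Lifted Nyström centers

### 3.1 What an extra row can do

This subsection is informal. Let $x=(u,z)$, where $u$ is the index and $z$ is uniform on a high-dimensional sphere. For $n\ll D$, the vectors $z_1,\dots,z_n$ are almost orthogonal. Given heights $t_j$ of size $h$, the row $W=\sum_j t_jz_j^\top/\|z_j\|^2$ therefore satisfies
$$Wz_j\approx t_j,\qquad |Wz|\approx h\sqrt{n/D}\quad\text{for a fresh }z .$$
Under $x\mapsto(u,Wz)$, the data stay near the plane $w=0$, while center $j$ sits at height $t_j$. For the Laplace kernel, its basis function on that plane changes from $e^{-|u-u_j|}$ to
$$\exp\Big(-\sqrt{|u-u_j|^2+t_j^2}\Big),$$
which is analytic.

Three difficulties remain. First, the data have some thickness in $w$, so the expansion must be flat in $w$ to high order. Second, the centers are training points, so the expansion must stay bounded at them. Third, high order at the boundary calls for centers beyond the range of the index. We resolve the first two by spreading the centers over many heights. For the third we use a shear $(u,w)\mapsto(u+Jw,w)$, which lets lifted centers overhang the boundary.

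### 3.2 Related approaches

Hyper-RBF networks [11] and sparse Gaussian processes with a learned projection [14] optimize their centers explicitly. In (2) the centers are never optimized, and any motion comes from $B$.

Placing singular sources outside a domain is the principle of the method of fundamental solutions [5]. There, the resulting expansions solve a differential equation, so they cannot approximate general functions. In dimensions where $(1-\Delta)^{\nu+d/2}$ is nonlocal, this obstruction disappears. Our Lemma 2 uses the idea of Dipierro, Savin and Valdinoci [4] that solutions of a nonlocal equation have arbitrary Taylor coefficients. We then discretize by local polynomial reproduction, as DeVore and Ron do [3].

## 4 Theoretical results on overparameterized HKRR

### 4.1 Excess risk bound

**Assumption 1.** There are a bounded open set $\Omega\subset\mathbb R^{d_*}$, an orthogonal projection $\Pi$ of $\mathbb R^D$ and constants $s,K,c_0>0$ with the following properties.

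1.1 *(Model).* $f_*(x)=g_*(B_*x)$, where $\|B_*\|\le\sqrt D$ and $g_*$ has finite Hölder norm in $C^s(\mathbb R^{d_*})$.

1.2 *(Design).* For all $v\in\mathbb R^D$ and all cubes $Q\subset\Omega$,
$$\mathbb E e^{\langle v,\Pi x\rangle}\le e^{K\|v\|^2/2D},\qquad \mathbb P(B_*x\in Q,\ \|\Pi x\|\ge c_0)\ge c_0|Q| .$$

1.3 *(Boundary).* Either (a) $g_*$ has compact support in $\Omega$, or (b) $\Omega$ is convex and $B_*x\in\overline\Omega$ almost surely.

Condition 1.2 says that the index fills $\Omega$ and that part of the input is spread over many directions. It requires no independence. For example, it holds with $\Pi=I$ for large $D$ when $x$ is uniform on the sphere and $B_*/\sqrt D$ has orthonormal rows.

Let $d_+$ be the least integer such that $2\nu+d_+$ is not an even integer and
$$d_+\ge d_*+1\ \text{ in case (a)},\qquad d_+\ge2d_*\ \text{ in case (b)}.$$
For a single index and half-integer $\nu$, both cases give $d_+=2$.

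Constants $C,c>0$ may depend on $\nu$, $d$, the fixed exponents in each statement, and $\Omega,g_*,s,K,c_0$. They never depend on $m,\tilde m,D,\lambda$ or $\delta$. The next theorem is proved in Appendix A.

**Theorem 1.** Suppose Assumption 1 holds. Fix $d\ge d_+$, $0<\sigma<s$ and $A>0$. Let $2\le D\le m$, $n=\min\{\tilde m,D\}$ and $m^{-A}\le\lambda\le m^{-1}D^{-6\nu-1}$. For $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-n^c}$,
$$\mathcal E(\hat f_{d,\tilde m,\lambda})\le C\Big(n^{-2\sigma/d_*}+\frac{(\tilde m+D)\log m+\log(2/\delta)}m\Big).$$

**Remark 2 (No saturation).** The exponent does not involve $\nu$. The tuning $\tilde m=D$, $\lambda=m^{-1}D^{-6\nu-1}$ does not involve $s$. It gives the rate $D\log m/m$ as soon as $D\ge m^{d_*/(2\sigma+d_*)}$.

**Remark 3 (Irrelevant inputs help).** The high-dimensional component can be supplied artificially. Suppose $x\in\mathbb R^{D_0}$ with $2D_0\le m$, conditions 1.1 and 1.3 hold with $\|B_*\|\le1$, and the index has a density bounded below on $\Omega$. Put
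$$D=\max\{2D_0,\lceil m^{d_*/(2\sigma+d_*)}\rceil\}.$$
Replace every input, including test inputs, by $(x,z)/\sqrt2$, where $z$ is independent and uniform on the unit sphere of $\mathbb R^{D-D_0}$. Assumption 1 then holds with $\Pi$ the projection onto the new coordinates. With probability at least $1-C/m$, the tuning of Remark 2 gives
$$\mathcal E\le C\big(m^{-2\sigma/(2\sigma+d_*)}+D_0/m\big)\log m .$$
Thus even the Laplace kernel comes arbitrarily close to the minimax exponent $2s/(2s+d_*)$ of [15], for every $s$.

### 4.2 Saturation at the true dimension

We now assume that $\mu$ is an integer. This covers half-integer $\nu$ with odd $d_*$, for which $d_+=d_*+1$ in case (a). The proofs are in Appendix B. The first result concerns approximation, and it allows arbitrary centers.

**Theorem 2.** Let $\mu\in\mathbb N$, $x=(u,z)$ and $B_*x=u$. Suppose that the law of $x$ dominates $c_0\,\mathrm{Leb}|_\Omega\otimes\pi$ for some probability measure $\pi$. Let $g_*\in C_c^\infty(\Omega)$ be nonzero. For every $B\in\mathcal B_{d_*}$ and every linear combination $G$ of $\tilde m$ translates of $\phi$,
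$$\mathcal E(G\circ B)\ge c\,\tilde m^{-4\mu/d_*}.$$
If $d_*=1$ and $\|g_*\|_\infty<1$, the same bound holds for $T(G\circ B)$.

With one more dimension, under Assumption 1 and for $\tilde m\le D$, the error for these links decays faster than every power of $\tilde m$ (Lemma 5). One might hope to compensate at $d=d_*$ by using more centers. The next result rules this out.

**Theorem 3.** Let $d_*=1$ and $\mu\in\mathbb N$. There is a link $g_*\in C_c^\infty(\mathbb R)$ with the following property. For all large $m$ and all $4\le D\le m^{1/(4\mu+1)}/\log m$, there is a distribution $\rho_{m,D}$ with this link such that:

1. Assumption 1 holds for every $s$, with constants independent of $m$ and $D$.
2. With probability at least $1-C/m$, simultaneously for all $B\in\mathcal B_1$, $\lambda>0$ and $1\le\tilde m\le m$,
$$\mathcal E(T\hat f^B)\ge c\,m^{-4\mu/(4\mu+1)} .$$

The bound applies to exact HKRR with $d=1$, to KRR with $B_*$ known, and to every data-dependent choice of the three parameters.

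### 4.3 Adaptivity

Let $\Gamma$ be a set of at most $m^A$ triples $(d,\tilde m,\lambda)$. Select the triple whose estimator has the least square error on $m$ independent validation points. Call its latent dimension $\hat d$ and its estimator $\hat f_\Gamma$.

**Theorem 4.** Fix $0<a<1/(4\mu+1)$, put $D=\lceil m^a\rceil$, and draw the data from $\rho_{m,D}$. Suppose that $\Gamma$ contains $(2,D,m^{-1}D^{-6\nu-1})$. For large $m$, with probability at least $1-C/m$,
$$\hat d>d_*\qquad\text{and}\qquad\mathcal E(\hat f_\Gamma)\le Cm^{-1+a}\log m .$$

Validation is right to overestimate the dimension here, since every candidate with $d=d_*$ is worse by a power of $m$. In particular, $\hat d$ is not a consistent estimator of $d_*$ along this family.

### 4.4 Comparison with other works

For a $C^r$ kernel, the bound of [7] has order $Dd_*m^{-\theta\zeta}$, with source exponent $\theta\le1$ and $\zeta<r/(r+d_*)$. Its exponent is capped by the kernel. The Nyström bounds of [12] match those of KRR and share its saturation. Theorem 1 passes the KRR lower bound of [10], and Theorem 3 shows that no sharper analysis of the single-index estimator at $d=1$ can do so on this class.

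Saturation can also be avoided by changing the regularization, as in spectral methods [1], or by changing the kernel. Here both are unchanged. The analyses of [2, 9] allow more latent dimensions than indices, but they concern the exact objective and its preference for low rank. We know of no earlier result in which $d>d_*$ improves the learning rate of this model.

In kernel approximation, saturation and convergence beyond the native space are studied in [13] and, more recently, in [6, 8]. Theorem 2 is a saturation bound of this classical type, made uniform over $B$.

## 5 Conclusion

A latent dimension that carries no signal can still improve Nyström HKRR, because it gives the centers room to leave the data. For Matérn kernels this removes saturation and makes overparameterization polynomially better than the correct dimension.

Theorem 1 concerns near-global minimizers with a small ridge parameter. We do not show that gradient methods find them. Theorem 3 is a worst-case statement whose design depends on $m$. We also leave open the behavior of exact HKRR at $d>d_*$. Finally, our argument does not cover the Gaussian kernel used in the experiments of [7], which has no singularity to move.

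## Appendix A. Preliminary lemmas and proof of Theorem 1

Appending zero rows to $B$ changes neither the predictor nor its penalty. In A.1–A.4 we may therefore take $d=d_+$. Put $q=d-d_*$, so that $2\mu+q=2\nu+d$ is not an even integer.

### A.1 Placing the centers

The first lemma is a variant of a standard bound for matrices with independent columns [16].

**Lemma 1.** There is $c_1\in(0,1]$ such that, for $n_0\le c_1D$, the following holds with probability at least $1-2e^{-c_1D}$. For every $I\subset\{j\le n_0:\|\Pi x_j\|\ge c_0\}$ and all $t_j\in\mathbb R^q$, there is $W\in\mathbb R^{q\times D}$ with
$$W=W\Pi,\qquad Wx_j=t_j\ \ (j\in I),\qquad\|W\|_F^2\le2c_0^{-2}\sum_{j\in I}|t_j|^2 .$$

*Proof.* Put $z_j=\Pi x_j$, and let $O$ be the off-diagonal part of the Gram matrix of $z_1,\dots,z_{n_0}$. For a unit vector $a$, define
$$S_j=\sum_{i\le j}a_iz_i,\qquad Y_j=\sum_{i\le j}a_i\langle S_{i-1},z_i\rangle .$$
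Then $a^\top Oa=2Y_{n_0}$ and $\|S_j\|^2\le1+2Y_j$.

Stop $Y$ when $|Y_j|$ first exceeds $\tau=c_0^2/8$. Up to that step $\|S_{j-1}\|^2\le2$. The stopped increments are thus conditionally sub-Gaussian with variance proxies $2Ka_j^2/D$, and
$$\mathbb P(|Y_{n_0}|>\tau)\le2e^{-\tau^2D/4K}.$$
A union bound over a $1/4$-net of size $9^{n_0}$ gives $\|O\|\le4\tau=c_0^2/2$ with the stated probability, if $c_1$ is small. The Gram matrix indexed by $I$ then has least eigenvalue at least $c_0^2/2$. Take $W$ to be the solution of $Wz_j=t_j$, $j\in I$, of least Frobenius norm. ∎

### A.2 Sources away from the data

Fix integers $L>\max\{s,2\nu+d\}$ and $N>\mu+L$. For $\psi\in C_c^\infty(\mathbb R^q)$ and $0\le i\le L$, put
$$\Theta_\psi(r,v)=\int e^{-|v-\zeta|^2/4r}\Delta^N\psi(\zeta)\,d\zeta,\qquad M_i\psi(v)=\int_0^\infty r^{\mu-1+i}\Theta_\psi(r,v)\,dr .$$
Integration by parts gives $|\partial_v^\kappa\Theta_\psi|\le C\min\{1,r^{-N}\}$ for each multi-index $\kappa$. Hence $M_i\psi$ is smooth, and it and all its derivatives are bounded.

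**Lemma 2.** Let $U\subset\mathbb R^q\setminus\{0\}$ be open and nonempty. Every polynomial of degree less than $L$ is the Taylor polynomial of that order, at $0$, of $M_0\psi$ for some $\psi\in C_c^\infty(U)$.

*Proof.* Otherwise there is a nonzero polynomial $V$ with $V(\partial)M_0\psi(0)=0$ for all such $\psi$. Writing the Gaussian in Fourier variables and integrating in $r$ gives
$$M_0\psi(v)=c'\int|\xi|^\theta\hat\psi(\xi)e^{iv\cdot\xi}\,d\xi,\qquad\theta=2N-2\nu-d>-q,\quad c'\ne0 .$$
So the Fourier transform of $V(i\xi)|\xi|^\theta$ vanishes on $U$.

Away from the origin, the transform of $|\xi|^\theta$ is a multiple of $|\zeta|^{-\theta-q}$. The transform of $V(i\xi)|\xi|^\theta$ is therefore real analytic there, and it vanishes on a connected component of $\mathbb R^q\setminus\{0\}$. The homogeneous parts of $V$ contribute terms with different degrees of homogeneity, so each term vanishes on that component. Each term is even or odd, so it vanishes on all of $\mathbb R^q\setminus\{0\}$.

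Let $V_j\neq0$ be the homogeneous part of some degree $j$. The transform of $V_j(i\xi)|\xi|^\theta$ is supported at the origin, so this function is a polynomial. It is homogeneous of degree $j+\theta$ and has parity $(-1)^j$. Thus $\theta$ is an even integer, a contradiction. ∎

We next represent the link by a continuous distribution of sources. Below, $\ell$ is a smoothing scale, $h$ is the height of the sources, and $\beta$ rescales the latent space.

**Lemma 3.** For all small $\ell$, all $0<h\le\ell$ and all $0<\beta\le1$, there are $J\in\mathbb R^{d_*\times q}$ with $\|J\|\le\ell/h$ and a function $\omega(a,t)$ on $\mathbb R^{d_*}\times\mathbb R^q$ such that:

(i) $|\omega|\le C\beta^{-2\nu}h^{-2\nu-d}$, and on the support of $\omega$,
$$|a|\le C,\qquad ch\le|t|\le Ch,\qquad\operatorname{dist}(a-Jt,\Omega^c)\ge c\ell .$$

(ii) The function $F_0=\phi(\beta\,\cdot)*\omega$ is bounded by $C$. For all $w$ and all $u$ in the support of $B_*x$,
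$$|F_0(u+Jw,w)-g_*(u)|\le C\big(\ell^s+(h/\ell)^L+|w/h|^L\big).$$

*Proof.* **Step 1: product functions.** Let $\mathcal A=\beta^2-\Delta$ on $\mathbb R^{d_*}$, and write $v=w/h$. By (1),
$$\phi(\beta p)=\frac{\beta^{2\nu}}{\Gamma(\nu)}\int_0^\infty r^{\nu-1}e^{-\beta^2r}e^{-|p|^2/4r}\,dr. \tag{3}$$
For a bounded, compactly supported function $b$, consider the density
$$\Gamma(\nu)(4\pi)^{-d_*/2}\beta^{-2\nu}h^{-2\nu-d}\,b(a)\,(\Delta^N\psi)(t/h).$$
Integrating (3) in $a$ produces the heat semigroup. After replacing $r$ by $h^2r$, the convolution of this density with $\phi(\beta\,\cdot)$ equals
$$F[b,\psi](p,w)=\int_0^\infty r^{\mu-1}(e^{-h^2r\mathcal A}b)(p)\,\Theta_\psi(r,v)\,dr. \tag{4}$$
The semigroup contracts the sup norm, so $|F[b,\psi]|\le C\|b\|_\infty$ everywhere.

Let $P$ be a polynomial of degree less than $L$. Using Lemma 2, choose $\psi_0,\dots,\psi_{L-1}\in C_c^\infty(U)$ successively so that
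$$\sum_{i+j=k}\frac{(-1)^i}{i!}M_i\psi_j(v)=\mathbf 1_{k=0}P(v)+O(|v|^L),\qquad0\le k<L .$$
The estimates hold for all $v$, because the left sides are bounded. The $\psi_j$ do not depend on $\ell$, $h$ or $\beta$.

For smooth $b$, expand the semigroup in $F[(h^2\mathcal A)^jb,\psi_j]$ in powers of $r$ up to degree $L-j-1$. The remainder is at most $r^{L-j}\|(h^2\mathcal A)^Lb\|_\infty$, which is integrable in (4) since $N>\mu+L$. Summing over $j$ gives
$$\sum_{j<L}F[(h^2\mathcal A)^jb,\psi_j](p,w)=b(p)P(v)+O\Big(\|(h^2\mathcal A)^Lb\|_\infty+|v|^L\max_{k<L}\|(h^2\mathcal A)^kb\|_\infty\Big). \tag{5}$$

**Step 2: sheared links.** Let $g\in C^s$ have compact support. Convolve it at scale $\ell$ with a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,L$. The result satisfies
$$\|g-g_\ell\|_\infty\le C\ell^s,\qquad\ell^{|\kappa|}\|\partial^\kappa g_\ell\|_\infty\le C\ell^{\min\{|\kappa|,s\}}.$$
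If $\|hJ\|\le\ell$, Taylor's formula gives
$$g_\ell(p-hJv)=\sum_{|\kappa|<L}b_\kappa(p)v^\kappa+O(|v|^L),\qquad\|(h^2\mathcal A)^kb_\kappa\|_\infty\le C\ell^{\min\{2k,s\}}.$$
Apply (5) to each term and add. We obtain a density with the size required in (i), supported in $\operatorname{supp}g_\ell\times hU'$ for a fixed compact $U'\subset U$. Its convolution with $\phi(\beta\,\cdot)$ is bounded and equals
$$g(p-Jw)+O(\ell^s+|v|^L). \tag{6}$$

**Step 3: the boundary.** In case (a), take $g=g_*$, $J=0$ and any $U$. This proves the lemma.

In case (b) we have $q\ge d_*$. Write $t'$ for the first $d_*$ coordinates of $t$, and set $Jt=-(\ell/h)t'$. Let $\Omega$ contain the ball with center $u_0$ and radius $2r_0$. On $\overline\Omega$, write $g_*$ as a finite sum of $C^s$ functions, each supported in a ball of radius $r_0/4$. For a piece with center $\bar u$, apply Step 2 with
$$U=\{\zeta\ne0:|\zeta'-(u_0-\bar u)|<r_0/4\}.$$
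Then delete the part of the density where $\operatorname{dist}(a,\Omega)>r_0\ell/8$.

For a remaining point $(a,h\zeta)$, choose $a_0\in\overline\Omega$ with $|a-a_0|\le r_0\ell/8$. Then
$$a-Jh\zeta=(1-\ell)a_0+\ell\big(a_0+\zeta'+(a-a_0)/\ell\big).$$
For small $\ell$ we have $|a-\bar u|\le r_0/2$, so the point in the last bracket is within $r_0$ of $u_0$. By convexity, $a-Jh\zeta$ has distance at least $r_0\ell$ from $\Omega^c$. This gives (i).

By (4), the deletion preserves boundedness. Let $u\in\overline\Omega$ and $|v|\le r_0/16$. The point $p=u+Jw$ is at distance at least $r_0\ell/16$ from every deleted $a$. By the Gaussian tail bound, the deleted part changes the semigroup factor in (4) by at most $C(h\sqrt r/\ell)^L$. Hence it changes (6) by at most $C(h/\ell)^L$. For $|v|>r_0/16$, the estimate in (ii) follows from boundedness. Summing over the pieces completes the proof. ∎

### A.3 From sources to centers

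Let $\epsilon/h$ be sufficiently small. Take the cubes of a grid of side $\epsilon$ in $\mathbb R^d$ that meet the support of $\omega$. Split each into $S^d$ equal subcubes, where $S$ is a large constant depending on $L$ and $d$.

**Lemma 4.** Choose any one node $(a_i,t_i)$ in each subcube. There are weights with $\sum_i|\alpha_i|\le C\beta^{-2\nu}h^{-2\mu}$ such that $F=\sum_i\alpha_i\phi(\beta(\cdot-(a_i,t_i)))$ satisfies
$$|F|\le C,\qquad|F-F_0|(p,w)\le C\big((\epsilon/h)^L+|w/h|^L\big).$$

*Proof.* For large $S$, Markov's inequality for polynomials shows that the supremum on a cube $Q$ of a polynomial of degree less than $L$ is at most twice its maximum modulus on the nodes of $Q$. By Hahn–Banach, there are weights on these nodes that integrate all such polynomials exactly against $\omega\mathbf 1_Q$, with total absolute value at most $2\int_Q|\omega|$. Since $\int|\omega|\le C\beta^{-2\nu}h^{-2\mu}$, the bound on the weights follows.

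Fix $(p,w)$. Let $R_Q$ be its distance to $Q$, and let $R=\min_QR_Q$. On $Q$, the Gaussian $e^{-|(p,w)-\cdot|^2/4r}$ is within
$$C\min\{1,(\epsilon^2/r)^{L/2}\}\,e^{-R_Q^2/8r}$$
of a polynomial of degree less than $L$. Also $\sum_Q\epsilon^de^{-R_Q^2/16r}\le C(\epsilon^2+r)^{d/2}$. By (3),
$$|F-F_0|(p,w)\le Ch^{-2\nu-d}\int_0^\infty r^{\nu-1}\min\{1,(\epsilon^2/r)^{L/2}\}(\epsilon^2+r)^{d/2}e^{-R^2/16r}\,dr .$$
Since $L>2\nu+d$, the integral is at most
$$C\min\{\epsilon^{2\nu+d},\ \epsilon^LR^{2\nu+d-L}\}.$$
The first bound gives $|F-F_0|\le C$ everywhere. If $|w|/h$ is below a small constant, then $R\ge ch$, and the second bound gives $C(\epsilon/h)^L$. Otherwise the bound $C$ is absorbed by $C|w/h|^L$. ∎

### A.4 Approximation error

**Lemma 5.** Let $n=\min\{\tilde m,D\}$. With probability at least $1-Ce^{-n^c}$, there are $B_0\in\mathcal B_d$ and $G_0\in\mathcal S_{B_0}$, determined by $x_1,\dots,x_n$, such that $f_0=G_0\circ B_0$ satisfies
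$$\|f_0\|_\infty\le C,\qquad\|G_0\|_{\mathcal H}^2\le CD^{6\nu+2},\qquad\mathcal E(f_0)\le Cn^{-2\sigma/d_*}.$$

*Proof.* We may assume that $n$ is large, since otherwise $G_0=0$ works. Put
$$\gamma=1-\frac\sigma s,\quad\eta=\frac{\gamma}{4d_*+2q},\quad\ell=n^{-(1-\gamma)/d_*},\quad h=\ell n^{-\eta},\quad\epsilon=hn^{-\eta}.$$
Take $L$ so large that $L\eta\ge\sigma/d_*$. Apply Lemma 3. The matrix $J$ and the set containing the support of $\omega$ in its proof do not depend on $\beta$, so we use the cubes meeting that set and choose $\beta$ later. The number of subcubes is
$$n_1\le C\epsilon^{-d_*}(h/\epsilon)^q=Cn^{1-\gamma/2}.$$

For a subcube $Q'\times Q''$, let $t$ be the midpoint of $Q''$. We seek a center with $B_*x_j\in Q'-Jt$. This cube lies in $\Omega$ by Lemma 3(i), because $\epsilon(1+\|J\|)\le2\ell n^{-\eta}$. It contains a cell of a fixed grid of side $\epsilon/2S$, which we say it requests. For fixed $t$, the cubes $Q'-Jt$ have disjoint interiors. Thus each cell is requested at most $Cn^{q\eta}$ times.

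Let $n_0=\lfloor c_1n\rfloor$. For a requested cell, the number of $j\le n_0$ with $B_*x_j$ in the cell and $\|\Pi x_j\|\ge c_0$ is binomial, with mean at least
$$cn\epsilon^{d_*}=cn^{\gamma/2+q\eta}.$$
By Chernoff's inequality and a union bound, all requests can be met by distinct centers with probability at least $1-Ce^{-n^c}$.

Lemma 1 now gives a matrix $W$ that sends these centers to their heights $t$, with $\|W\|_F^2\le Cn_1h^2$. Define
$$B_0x=\beta\,(B_*x+JWx,\ Wx).$$
The norms of $B_*$, $JW$ and $W$ are $O(\sqrt D)$. Hence $B_0\in\mathcal B_d$ for $\beta=c/\sqrt D$. The chosen points $B_0x_j/\beta$ provide one node in each subcube. With $F$ from Lemma 4, the function $G_0=F(\cdot/\beta)$ therefore lies in $\mathcal S_{B_0}$ and is bounded. Since $h^{-d_*}\le D$,
$$\|G_0\|_{\mathcal H}^2\le\Big(\sum_i|\alpha_i|\Big)^2\le CD^{2\nu+4\mu/d_*}\le CD^{6\nu+2}.$$

For a fresh input, Assumption 1.2 gives
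$$\mathbb E|Wx/h|^{2L}\le C(n_1/D)^L\le Cn^{-\gamma L/2}\le Cn^{-2\eta L}.$$
Lemmas 3 and 4 then yield $\mathcal E(f_0)\le C(\ell^{2s}+n^{-2\eta L})\le Cn^{-2\sigma/d_*}$. ∎

### A.5 Covering numbers

Return to any fixed $d$. Centers can nearly collide as $B$ varies, so a norm bound does not control the coefficients. It does control their local moments.

**Lemma 6.** Let $\mathcal F$ consist of all $G\circ B$, where $B\in\mathcal B_d$ and $G=\sum_{j\le\tilde m}\alpha_j\phi(\cdot-p_j)$, with $|p_j|\le1$ and $\|G\|_{\mathcal H}\le R=m^{A/2}$. On the unit ball, $\mathcal F$ has a sup-norm $1/m$-cover of size at most $m^{C(\tilde m+D)}$.

*Proof.* Split the integral (1) at $r_1\le1$. This gives $\phi=\phi_<+\phi_>$ and correspondingly $G=G_<+G_>$. Both kernels are positive definite, so the quadratic form of $\alpha$ for $\phi_<$ is at most $R^2$. By Cauchy–Schwarz,
$$\|G_<\|_\infty\le R\,\phi_<(0)^{1/2}\le CRr_1^{\nu/2}.$$
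Moreover $\|\partial^\kappa\phi_>\|_\infty\le Cr_1^{-|\kappa|/2}$.

Put $k=\lceil\nu+d/2\rceil$. For smooth $\psi$ supported in a fixed ball,
$$\Big|\sum_j\alpha_j\psi(p_j)\Big|=|\langle G,\psi\rangle_{\mathcal H}|\le CR\|\psi\|_{C^k}. \tag{7}$$
For $\tau\le1$, let $\chi_i=\chi(\cdot/\tau-i)$, $i\in\mathbb Z^d$, be a smooth partition of unity with $\chi$ compactly supported. At most $C\tilde m$ of these functions are nonzero at some $p_j$. Call their index set $I$.

For $i\in I$, apply (7) to $\chi_i$ times the remainder of the degree-$k$ Taylor expansion of $\phi_>(\cdot-p)$ at $\tau i$. This product has $C^k$ norm at most $C\tau r_1^{-(k+1)/2}$. Therefore, uniformly in $p$,
$$G_>(p)=\sum_{i\in I}\sum_{|\kappa|\le k}\theta_{i,\kappa}\,\partial^\kappa\phi_>(\tau i-p)+O\big(\tilde mR\tau r_1^{-(k+1)/2}\big),$$
where $\theta_{i,\kappa}=\sum_j\alpha_j\chi_i(p_j)(p_j-\tau i)^\kappa/\kappa!$. By (7), $|\theta_{i,\kappa}|\le CR\tau^{-k}$.

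Choose $r_1$, and then $\tau$, as negative powers of $m$ so that the two errors total at most $1/2m$. There are at most $m^{C\tilde m}$ possible sets $I$. The displayed sum, evaluated at $p=Bx$, is $m^C$-Lipschitz in $(\theta,B)$. Rounding these $O(\tilde m+D)$ parameters proves the lemma. ∎

### A.6 Proof of Theorem 1

Write $\widehat{\mathcal E}(f)=\widehat{\mathcal R}(f)-\widehat{\mathcal R}(f_*)$. For a fixed $f$ bounded by a constant, the excess loss is bounded and has second moment at most $C\mathcal E(f)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|\widehat{\mathcal E}(f)-\mathcal E(f)|\le\tfrac12\mathcal E(f)+Ct/m. \tag{8}$$
Comparison with $G=0$ shows that every inner minimizer in (2) has $\|G\|_{\mathcal H}^2\le1/\lambda\le m^A$. Apply (8) to the truncated cover of Lemma 6. With probability at least $1-\delta/2$, the estimator $\hat f=\hat f_{d,\tilde m,\lambda}$ satisfies
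$$\mathcal E(\hat f)\le2\widehat{\mathcal E}(\hat f)+C\,\frac{(\tilde m+D)\log m+\log(2/\delta)}m .$$

On the event of Lemma 5, near-optimality of $\hat B$ and the upper bound on $\lambda$ give
$$\widehat{\mathcal E}(\hat f)\le\widehat{\mathcal E}(f_0)+\lambda\|G_0\|_{\mathcal H}^2+1/m\le\widehat{\mathcal E}(f_0)+CD/m .$$
The first $n$ observations contribute at most $Cn/m$ to $\widehat{\mathcal E}(f_0)$, because $f_0$ is bounded at the lifted centers too. The other observations are independent of $f_0$. Applying (8) to them gives, with probability at least $1-\delta/2$,
$$\widehat{\mathcal E}(f_0)\le2\mathcal E(f_0)+C\,\frac{n+\log(2/\delta)}m .$$
Combine the three inequalities with Lemma 5. ∎

## Appendix B. Proofs of the other results in Section 4

### B.1 Approximation at the true dimension: proof of Theorem 2

Write $B=(B_1,B_2)$, fix $z$, and put $f(u)=G(B_1u+B_2z)$. It suffices to bound $\int_\Omega|f-g_*|^2$ from below, uniformly in $z$.

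On $\mathbb R^{d_*}$, $(1-\Delta)^\mu\phi$ is a multiple of the Dirac mass. If $B_1$ is invertible, it follows that $P(\partial)f=0$ away from $\tilde m$ points, for a nonzero polynomial $P$ of degree at most $2\mu$. If $B_1$ is singular, the same holds with $P(\partial)$ a derivative along $\ker B_1$. Normalize the coefficient vector of $P$ to have norm one.

No nonzero $P(\partial)$ annihilates $g_*$, as the Fourier transform shows. By compactness, $\|P(\partial)g_*\|_\infty\ge c$ for all normalized $P$. These functions are uniformly Lipschitz. So $P(\partial)g_*$ has constant sign and modulus at least $c/2$ on some cube of fixed side in $\Omega$.

Split that cube into at least $2\tilde m$ open cubes of side $\tau\asymp\tilde m^{-1/d_*}$. At least half of them contain no exceptional point. On such a cube $Q$, take a rescaled nonnegative bump $\psi$. Then
$$c\tau^{d_*}\le\Big|\int\psi\,P(\partial)g_*\Big|=\Big|\int(g_*-f)P(-\partial)\psi\Big|\le C\tau^{d_*/2-2\mu}\|f-g_*\|_{L^2(Q)} .$$
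Squaring and summing gives $\int_\Omega|f-g_*|^2\ge c\tau^{4\mu}$, which is the first claim.

Now let $d_*=1$ and $\beta=B_1\in[-1,1]$. Between its knots, $f(u)=P_+(u)e^{\beta u}+P_-(u)e^{-\beta u}$ with $\deg P_\pm<\mu$. Let $S_\tau$ denote translation by $\tau$, and put
$$\mathcal D=(2\cosh(\beta\tau)-S_\tau-S_{-\tau})^\mu .$$
Then $\mathcal Df(u)=0$ whenever $[u-\mu\tau,u+\mu\tau]$ contains no knot. On the other hand, $\tau^{-2\mu}\mathcal Dg_*\to(\beta^2-\partial^2)^\mu g_*$ uniformly in $u$ and $\beta$. For small $\tau$, we thus have $|\mathcal Dg_*|\ge c\tau^{2\mu}$ on an interval of fixed length.

Take $\tau$ to be a small multiple of $1/\tilde m$. For at least half of the points $u$ in that interval, no knot is within distance $\mu\tau$, and so
$$\max_{|j|\le\mu}|f-g_*|(u+j\tau)\ge c\tau^{2\mu}.$$
The same bound holds for $Tf$, since $|Tf-g_*|\ge\min\{|f-g_*|,1-\|g_*\|_\infty\}$. Square and integrate in $u$. ∎

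### B.2 Saturation for every tuning: proof of Theorem 3

**The distribution.** Put $N=\lceil m^{1/(4\mu+1)}\rceil$. Fix a nonzero smooth $g_*$ supported in $[-3/8,-1/8]$, with $|g_*|\le1/2$. Draw $x=(u,z)$ from the equal mixture of two laws:

- $u$ is uniform on $\Omega=(-1/2,0)$, and $z$ is independent and uniform on the sphere of radius $1/2$ in $\mathbb R^{D-1}$;
- $z=0$, and $u$ is uniform on the atoms $a_k=(1+k/N)/4$, $1\le k\le N$.

Let $y=g_*(u)\pm1/2$, with an independent fair sign. Assumption 1 holds with $\Pi x=(0,z)$, $K=1$ and $c_0=1/2$.

**A favorable event.** Let $n_k$ be the number of observations at $a_k$, and $Z_k$ the sum of their labels. By Chernoff's inequality, $m/4N\le n_k\le m/N$ for all $k$, except with probability $2Ne^{-cm/N}$.

Group the atoms into disjoint blocks of $2\mu+1$ consecutive atoms. Given the inputs, the $Z_k$ are independent, and $\mathbb P(Z_k\ge\sqrt{n_k}/4)\ge c$ by the Paley–Zygmund inequality. Except with probability $e^{-cN}$, at least $c_2N$ blocks therefore satisfy
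$$Z_k\ge\tfrac18\sqrt{m/N}\quad\text{at each of their atoms}. \tag{9}$$
The first $C_2N$ inputs miss at most $Ne^{-C_2/2}$ atoms in expectation. For a large integer $C_2$, the bounded differences inequality shows that they miss at most $c_2N/2$, except with probability $e^{-cN}$. Thus at least $c_2N/2$ blocks satisfy (9) and have all their atoms among the first $C_2N$ inputs. Call these blocks good.

Finally, let $\mathbb E_m$ denote the empirical mean. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/m$, all half-spaces $V$ satisfy
$$|(\mathbb E_m-\mathbb E)\mathbf 1_V|+|(\mathbb E_m-\mathbb E)y\mathbf 1_V|\le C\sqrt{D\log m/m}\le CN^{-2\mu}. \tag{10}$$
These events do not depend on $B$, $\lambda$ or $\tilde m$, and together they have probability at least $1-C/m$. The rest of the proof is deterministic.

Write $B=(\beta,v)$ and $f=\hat f^B=G\circ B$. If $\tilde m\le C_2N$, Theorem 2 gives the result. We may therefore assume
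$$\tilde m>C_2N,\qquad\mathcal E(Tf)\le N^{-4\mu}. \tag{11}$$
The optimality condition for (2) reads
$$\mathbb E_m[(y-f(x))\varphi(Bx)]=\lambda\langle G,\varphi\rangle_{\mathcal H},\qquad\varphi\in\mathcal S_B. \tag{12}$$

**Step 1: alignment.** We claim that $\beta\ne0$ and $\|v\|\le|\beta|/4$. If $B=0$, then $f$ is constant, which contradicts (11).

Suppose that $\|v\|>|\beta|/4$. In the first mixture component, $\zeta=\langle v,z\rangle/\|v\|$ has density at least $c\sqrt D$ on $|\zeta|\le1/(4\sqrt D)$. Put $\tau=1/(32\sqrt D)$. The pairs $(u,\zeta)$ and $(u+\tau,\zeta-\tau\beta/\|v\|)$ give the same value of $f$, and $|\tau\beta|/\|v\|\le1/(8\sqrt D)$. Integrating over $|\zeta|\le1/(8\sqrt D)$ gives
$$\mathcal E(Tf)\ge c\int|g_*(u+\tau)-g_*(u)|^2\,du\ge c\tau^2\ge c/D .$$
The second inequality follows by writing $g_*$ as a sum of $O(1/\tau)$ translated increments on its support. This contradicts (11) for large $m$.

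We can now write $f(x)=\Phi(t)$, where $\Phi=G(\beta\,\cdot)$ and $t=u+\langle v,z\rangle/\beta$. We have $|t-u|\le1/8$, so $t\in I=[-1,1]$. Put
$$R^2=\int_I|\Phi^{(\mu)}|^2,\qquad\lambda'=\lambda|\beta|^{1-2\mu}.$$
By scaling, $\lambda\|G\|_{\mathcal H}^2\ge c\lambda'R^2$.

**Step 2: the ridge parameter is small.** We show that $\lambda'\le CN^{-2\mu}$. By (11), there is $t_0$ with $|t_0|\le1/8$ and
$$\int_\Omega|T\Phi(u+t_0)-g_*(u)|^2\,du\le N^{-4\mu}.$$
The $\mu$-th difference of $g_*$ with step $1/(16\mu)$ has modulus at least $c$ on some fixed interval, and all its nodes then lie in $\Omega$. By Chebyshev's inequality, at some point of that interval the error $|T\Phi(\cdot+t_0)-g_*|$ is at most $N^{-\mu}$ at all $\mu+1$ nodes. Truncation is inactive at these nodes.

The corresponding difference of $\Phi$ has modulus at least $c/2$. It is also at most $CR$, so $R\ge c$. Since $\Phi$ is bounded at these separated nodes, the Poincaré inequality gives
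$$\|\Phi\|_{H^\mu(I)}\le C(1+R)\le CR .$$

Hence $T\Phi$ and $(T\Phi)^2$ are bounded by one and have total variation at most $CR$ on $I$. As functions of $x$, they are mixtures of half-space indicators with total mass at most $CR$, so (10) applies to them.

Take $\varphi=G$ in (12), and use $(y-f)f\le(y-Tf)Tf$ for $|y|\le1$. This gives
$$c\lambda'R^2\le\mathbb E_m[(y-Tf)Tf]\le\mathbb E[(f_*-Tf)Tf]+CRN^{-2\mu}\le(1+CR)N^{-2\mu}.$$
As $R\ge c$, we conclude that $\lambda'\le CN^{-2\mu}$.

**Step 3: the estimator fits the noise.** Take a good block with middle atom $a_k$. Put $\tau=|\beta|/4N$ and
$$\varphi=(2\cosh\tau-S_\tau-S_{-\tau})^\mu\,\phi(\cdot-\beta a_k).$$
All atoms of the block are centers, so $\varphi\in\mathcal S_B$. Its coefficients are bounded by a constant.

The function $\phi$ is a positive multiple of the $\mu$-fold convolution of $e^{-|\cdot|}$, and
$$(2\cosh\tau-S_\tau-S_{-\tau})e^{-|\cdot|}=2\sinh\big((\tau-|\cdot|)_+\big).$$
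Thus $\varphi$ is supported within distance $\mu\tau$ of $\beta a_k$, and
$$0\le\varphi\le C\tau^{2\mu-1},\qquad\varphi(\beta a_k)\ge c\tau^{2\mu-1}.$$
It vanishes at all observations from the first mixture component, since these have $t\le1/8$.

Let $G_{\max}$ be the largest value of $|G(\beta a_j)|$ in the block. By (9) and (12),
$$c\,\frac{\tau^{2\mu-1}}{\sqrt{mN}}\le\mathbb E_m[y\,\varphi(Bx)]\le C\Big(\frac{\tau^{2\mu-1}}N+\lambda\Big)G_{\max}.$$
Step 2 gives $\lambda=\lambda'(4N\tau)^{2\mu-1}\le C\tau^{2\mu-1}/N$. Therefore $G_{\max}\ge c\sqrt{N/m}$, and this bound survives truncation.

Each atom has probability $1/2N$, and $f_*$ vanishes on the atoms. Summing over the good blocks gives
$$\mathcal E(Tf)\ge cN/m\ge c\,m^{-4\mu/(4\mu+1)}.\qquad∎$$

### B.3 Adaptivity: proof of Theorem 4

Apply Theorem 1 to the specified triple, with $\sigma=1/(2a)$, $s>\sigma$ and $\delta=1/m$. Since $D^{-2\sigma}\le1/m$, its estimator has excess risk at most $CD\log m/m$ with probability at least $1-C/m$.

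Condition on the training sample and apply (8) on the validation sample to all candidates. With probability at least $1-C/m$,
$$\mathcal E(\hat f_\Gamma)\le3\min_{\Gamma}\mathcal E(\hat f_{d,\tilde m,\lambda})+C\frac{\log m}m\le Cm^{-1+a}\log m .$$
Since $a<1/(4\mu+1)$, this is $o(m^{-4\mu/(4\mu+1)})$. On the event of Theorem 3, no candidate with $d=1$ has such a small excess risk. Hence $\hat d\ge2>d_*$. ∎
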